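# MeZO-Adam without Dimension Scaling: A Sharp Adaptivity Threshold and Optimal Dimension-Free Rates under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The MeZO-A³dam paper states that zeroth-order Adam converges at a dimension-free rate when the Hessian has effective rank $r$. It requires bounded gradients, finite variance, momentum tending to one, and an adaptivity parameter $\delta$ that grows with the dimension $d$. We remove all four requirements. For fixed $(\beta_1,\beta_2)$ and gradient noise with $p$-th moment at most $\sigma^p$, $p\in(1,2]$, the unmodified algorithm finds an $\varepsilon$-stationary point with $O(r\,\varepsilon^{-(3p-2)/(p-1)})$ function values. At $p=2$ this improves $r^2\varepsilon^{-4}$ to $r\varepsilon^{-4}$. In high dimension, no two-point method has a better dependence on $r$ and $\varepsilon$. We also determine, up to constants, how large $\delta$ must be. For small $\varepsilon$ the threshold is $\sqrt{1-\beta_2}\,\sigma(\sigma/\varepsilon)^{1/(p-1)}$, and below it every stepsize fails on a convex problem.

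## 1 Introduction

Zeroth-order (ZO) methods fine-tune language models using forward passes alone. Malladi et al. (2023) explained their success on billions of parameters through the low effective rank of the Hessian. Their analysis concerns ZO-SGD, whose update is linear in the gradient estimate.

The MeZO-A³dam paper (Anonymous), cited below as [A³], extends this explanation to Adam. Its Theorem 4.1 bounds the mean squared gradient norm by a quantity of order $(Lr\Delta+G^2+\sigma^2)/\sqrt T$. Here $L$ is the smoothness constant, $\Delta$ the initial gap and $G$ a gradient bound. The result takes $1-\beta_1=T^{-1/2}$ and $\delta\gtrsim\sqrt{d\log d}$. It is offered as evidence for the *weak adaptivity hypothesis*, which says that $\delta$ should grow with $d$.

This leaves open whether the rate is optimal and whether a large $\delta$ is necessary. It also excludes the heavy-tailed noise observed in language models (Zhang et al., 2020). For such noise, the smooth nonconvex ZO bound of El Bakkali et al. (2026) is polynomial in $d$.

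**Table 1:** Guarantees for $\varepsilon$-stationarity, showing the dependence on $d$, $r$ and $\varepsilon$.

| Analysis | Momentum | Preconditioner | Noise | Function values |
|---|---|---|---|---|
| El Bakkali et al. (2026) | ✓ | ✗ (clipping) | $1<p\le2$ | $\tilde O(d^{\frac p{2p-2}}\varepsilon^{-\frac{3p-2}{p-1}})$ |
| Cai et al. (2026) | ✓ | Adam-style | $p=2$ | reaches a neighborhood |
| [A³], as stated | $\beta_1\to1$ | Adam, $\delta\gtrsim\sqrt{d\log d}$ | $p=2$, bounded gradient | $O(r^2\varepsilon^{-4})$ |
| **This paper** | fixed $\beta_1$ | Adam, $\delta$ free of $d$ | $1<p\le2$ | $\Theta(r\varepsilon^{-\frac{3p-2}{p-1}})$ |

We make three contributions.

- We prove a dimension-free rate for exact ZO-Adam with fixed momentum parameters, unbounded gradients and heavy-tailed noise (Theorem 4.1).
- We show that its condition on $\delta$ is necessary (Theorem 4.2). For $p<2$, scaling $\delta$ with $d$ destroys the dimension-free guarantee (Proposition 4.1).
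- We prove a matching lower bound for all two-point algorithms (Theorem 4.3).

## 2 Preliminary: Two-Point Gradient Estimates

We minimize $\mathcal L(\theta)=\mathbb E_z\mathcal L(\theta;z)$ over $\mathbb R^d$, where $z$ is a datapoint or a minibatch.

**Definition 2.1 (Two-Point Estimate).** At step $t$, draw a fresh sample $z_t$ and an independent $u_t\sim\mathcal N(0,I_d)$. For a smoothing parameter $\mu>0$, set
$$s_t=\frac{\mathcal L(\theta_t+\mu u_t;z_t)-\mathcal L(\theta_t-\mu u_t;z_t)}{2\mu},\qquad g_t=s_tu_t .$$

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H^2=x^\top Hx$.

## 3 Noise Determines the Adaptivity Level

### 3.1 MeZO-Adam

Starting from $\theta_1$ and $m_0=v_0=0$, the algorithm performs the coordinatewise updates
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^{2},$$
$$\hat m_t=\frac{m_t}{1-\beta_1^t},\qquad \hat v_t=\frac{v_t}{1-\beta_2^t},\qquad \theta_{t+1}=\theta_t-\alpha\frac{\hat m_t}{\sqrt{\hat v_t}+\delta}.$$
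We assume $0\le\beta_1<\sqrt{\beta_2}<1$, which includes the default $(0.9,0.999)$. Put $n=1/(1-\beta_2)$ and $\kappa=\beta_1/\sqrt{\beta_2}$.

### 3.2 The Adaptivity Threshold

The following heuristic motivates our choice of $\delta$. Adam softly truncates each coordinate of $g_t$ near $\lambda=\delta\sqrt n$. Truncation creates a bias of order $\sigma^p\lambda^{1-p}$, which should be below $\varepsilon$. We therefore define
$$M=\max\Big\{n,\ (\sigma/\varepsilon)^{\frac p{p-1}}\Big\},\qquad \delta_*=\frac{\varepsilon M}{\sqrt n}.$$

The difficulty is that, when $\delta$ is independent of $d$, the preconditioner is not uniformly well conditioned. It also depends nonlinearly on the directions stored in the momentum. We control this dependence by bounding the update uniformly over all possible values of the recent scalars $s_t$.

## 4 Theory

### 4.1 Convergence

We use two conditions.

**(C-1)** $\mathcal L$ is $L$-smooth and $\mathcal L(\theta_1)-\inf\mathcal L\le\Delta$.

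**(C-2)** Each $\mathcal L(\cdot;z)$ is continuously differentiable. For some $p\in(1,2]$, we have $\mathbb E_z\|\nabla\mathcal L(\theta;z)-\nabla\mathcal L(\theta)\|^p\le\sigma^p$ for all $\theta$.

**Assumption 4.1 (Local Effective Rank).** There is a matrix $0\preceq H\preceq LI$ with $\operatorname{Tr}H\le Lr$, $1\le r\le d$, such that $\nabla^2\mathcal L\preceq H$ almost everywhere on the ball of radius $\varrho$ around $\theta_1$. The bound is *two-sided* if also $\nabla^2\mathcal L\succeq-H$ there.

Let $R$ be uniform on $\{1,\dots,T\}$ and independent of the run. Write
$$\Lambda=\frac{L\Delta}{\varepsilon^2},\qquad N=M\Big(\frac\delta{\delta_*}\Big)^{2-p},\qquad \phi(x)=\min\{x^2,\delta x\}.$$

**Theorem 4.1 (Convergence of MeZO-Adam).** There are $A,C\ge1$, depending only on $p$ and $\kappa$, with the following property. Let $\Lambda\ge1$ and choose
$$\delta\ge C\delta_*,\qquad \mu\le\frac{\varepsilon}{CL\sqrt d},\qquad \alpha=\frac{A\delta\Delta}{\varepsilon^2T},$$
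$$T\ge C\Lambda\Big(rN+\kappa\sqrt{nrN\Lambda}+n^{3/2}\log(2rN\Lambda)\Big).$$
Suppose that (C-1), (C-2) and Assumption 4.1 hold with
$$\varrho=\frac{4(1+\Xi)}{1-\kappa}\sqrt{\frac{d\Delta}{Lr}},\qquad \Xi=\frac{A^2nr\Lambda\delta^2}{\varepsilon^2}.$$
Then
$$\mathbb E\,\phi\big(\|\nabla\mathcal L(\theta_R)\|\big)\le\varepsilon^2/4. \tag{1}$$
If the Hessian bound is two-sided, the term $\kappa\sqrt{nrN\Lambda}$ can be omitted.

Since $\delta\ge\varepsilon$, we have $x\le\varepsilon/2+2\phi(x)/\varepsilon$. Thus (1) gives $\mathbb E\|\nabla\mathcal L(\theta_R)\|\le\varepsilon$. If the gradient is bounded by $G$, as in [A³], and $\delta\ge G$, then (1) reads $\mathbb E\|\nabla\mathcal L(\theta_R)\|^2\le\varepsilon^2/4$.

**On Novelty.** To our knowledge, this is the first effective-rank guarantee for ZO-Adam under infinite variance. At $p=2$ it improves the rate stated in [A³] by a factor of $r$. It also allows $\mu$ of order $d^{-1/2}$ in place of $d^{-3/2}$. We use no lemma of [A³]. Its Lemma C.6 asserts $\mathbb E\|\langle a,u\rangle u\|^2=3\|a\|^2$, whereas the true value is $(d+2)\|a\|^2$, so its proof does not establish a dimension-free rate.

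**On the Role of $d$.** With $\delta=C\delta_*$, none of $T,\alpha,\delta$ depends on $d$, and we need the Hessian bound on one ball of radius $O(\sqrt d)$. In [A³] it is assumed around every iterate, with radius at least $(\alpha/\delta)\,d\,\|\nabla\mathcal L(\theta_t)\|$. For a nonstationary $\theta_1$ and sufficiently large $d$, that assumption implies ours. For smaller $d$ our ball can be the larger one.

Comparing the three terms in the bound on $T$ gives the following.

**Corollary 4.1 (Dimension-Free Rate).** Let $\sigma>0$ and $\delta=C\delta_*$. For all sufficiently small $\varepsilon$,
$$T=O\Big(\frac{Lr\Delta}{\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}}\Big)$$
iterations suffice if $p<2$, or $\beta_1=0$, or the Hessian bound is two-sided. In the remaining case the bound is multiplied by $1+\sqrt{nL\Delta/(r\sigma^2)}$.

### 4.2 Lower Bounds

An *instance* is a problem satisfying (C-1), (C-2) and Assumption 4.1 with $\varrho=\infty$. All instances constructed below are convex, so their Hessian bounds are two-sided.

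**Theorem 4.2 (The Threshold Is Necessary).** There is $c>0$, depending only on $p$ and $\kappa$, with the following property. Suppose $\Lambda\ge1/c$ and $(\sigma/\varepsilon)^{p/(p-1)}\ge n/c$. In every dimension there is an instance with $r=1$ such that, for all $0<\delta\le c\delta_*$ and all $\alpha,\mu>0$,
$$\mathbb P\big(\|\nabla\mathcal L(\theta_t)\|=3\varepsilon\text{ for every }t\big)\ge\tfrac12 .$$

Under heavy tails, a very large $\delta$ also has a cost.

**Proposition 4.1 (The Cost of Dimension Scaling).** Let $\Lambda\ge1$, $\varepsilon\le\sigma$ and $\delta\ge24n\sigma$. If one choice of $(\alpha,\mu,T)$ achieves (1) on every instance with $r=1$, then
$$T\ge c\Lambda\,\sigma^{p/2}\delta^{1-p/2}/\varepsilon,$$
where $c>0$ depends only on $\kappa$. In particular, the choice $\delta\propto d^{2/3}$ of [A³] forces $T=\Omega(d^{(2-p)/3})$.

A *two-point algorithm* is any randomized method that draws a fresh $z_t$ in each round and evaluates $\mathcal L(\cdot;z_t)$ at two adaptively chosen points.

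**Theorem 4.3 (Minimax Lower Bound).** Let $\Lambda\ge36$ and $d\ge r\Lambda$. Suppose that a two-point algorithm with $T$ rounds returns $\hat\theta$ with $\mathbb E\|\nabla\mathcal L(\hat\theta)\|\le\varepsilon$ on every instance. Then
$$T\ge\frac{r\Lambda}{288}\max\Big\{1,\frac{\sigma}{12\varepsilon}\Big\}^{\frac p{p-1}} .$$

**Remarks.** Theorems 4.1 and 4.2 show that weak adaptivity is needed at fixed $\beta_2$, and that the noise, the accuracy and $\beta_2$ determine how much. This is consistent with the experiments of [A³], since $\sigma$ may itself grow with model size.

## 5 Conclusion

For fixed momentum parameters and small $\varepsilon$, MeZO-Adam has a worst-case guarantee exactly when $\delta$ is at least of order $\delta_*$. At that threshold its complexity is dimension-free and optimal in $r$ and $\varepsilon$ for every $p\in(1,2]$. We do not know whether the extra factor in the last case of Corollary 4.1 is necessary. Our upper bound holds in expectation, and we do not address generalization.

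# Appendix

## A Related Work

**Effective dimension in ZO optimization.** Malladi et al. (2023), Yue et al. (2023) and Zhang et al. (2024) replace $d$ by spectral quantities of the Hessian. Akiyama (2026) does so for the unpreconditioned method under a pointwise trace-norm bound, which is not comparable with our one-sided assumption. Adaptive ZO methods are studied by Chen et al. (2019), Ye & Luo (2026), Dbouk et al. (2026) and Cai et al. (2026). Peng et al. (2026) prove trace-dependent lower bounds using quadratics with a hidden center. Theorem 4.3 combines that idea with the rarely informative oracles of Arjevani et al. (2023) and Zhang et al. (2020).

**Heavy tails and the adaptivity parameter.** The exponent $(3p-2)/(p-1)$ and the truncation trade-off come from the first-order analysis of Zhang et al. (2020). El Bakkali et al. (2026) attain this exponent by clipping finite differences. Their bound depends on $d$ and needs smooth sample losses, but it holds with high probability and under a weaker tail condition. Kim & Fan (2026) use the level $\delta/\sqrt{1-\beta_2}$ for first-order Adam, with coordinatewise $\delta$ and $\beta_1,\beta_2\to1$. Theorem 4.2 uses the rare large gradients of Reddi et al. (2018). Savarese et al. (2021) and Heilman & Mohanty (2026) give failures at fixed positive $\delta$. Our addition is the quantitative threshold that matches Theorem 4.1.

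## B Proof of Theorem 4.1

The symbol $\lesssim$ and the constants $c_i,C_i$ depend only on $p$ and $\kappa$. They do not depend on $A$ or on an auxiliary number $\eta\in(0,1)$. At the end we choose $A$, then $\eta$, then $C$.

Replace $H$ by $H+(Lr/d)I$. Then $(Lr/d)I\preceq H\preceq2LI$ and $\operatorname{Tr}H\le2Lr$. Let $\mathbb E_k$ denote conditioning on $\mathcal F_{k-1}$, the history $(u_j,z_j)_{j<k}$. Put
$$\gamma=\frac\alpha\delta,\quad n_t=n(1-\beta_2^t),\quad \lambda=\delta\sqrt n,\quad\lambda_t=\delta\sqrt{n_t},\quad \varepsilon_t=\varepsilon\sqrt{\frac n{n_t}},\quad \nu=\mu L\sqrt d,$$
$$a_t=\nabla\mathcal L(\theta_t),\quad P_t=\mathbb E\phi(\|a_t\|),\quad Q_t=\mathbb E\|a_t\|_{H^{-1}}^2,\quad F_t=\mathbb E\mathcal L(\theta_t)-\inf\mathcal L .$$

Since $\sigma\le\varepsilon M^{1-1/p}$ and $n\le M\le N$, a large $C$ gives
$$\nu\le\eta\varepsilon,\quad \varepsilon_t\le\delta,\quad \sigma n^{\frac1p-\frac12}\le\eta\delta,\quad \sigma^p\lambda_t^{1-p}\le\eta\varepsilon_t,\quad \sigma^p\lambda^{2-p}\le N\varepsilon^2. \tag{2}$$

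Let $K_0=\kappa\sqrt{rN\Lambda}$, or $K_0=\sqrt N$ in the two-sided case. Let $K$ be the least even integer above $K_0/\eta+8n\log(2rN\Lambda/\eta)$. Since $\gamma L=A\Lambda/T$, a large $C$ also gives $2n\le K\le T$ and, for every $b\ge1$,
$$\gamma L(rN+K\sqrt n)\le\eta^2,\qquad \beta_2^{K/8}\sqrt{rN\Lambda}\le\eta,\qquad \sum_{t=b}^{b+K-1}\varepsilon_t^2\lesssim K\varepsilon^2. \tag{3}$$
The last bound uses $n/n_t\le1+n/t$ and $n\log K\le2K$.

We will repeatedly use $\phi(x+y)\le4\phi(x)+4\phi(y)$ and
$$\min\{x,\lambda\}^2\le\min\{x^2,\lambda x\}\le\sqrt n\,\phi(x),\qquad xy\le y^2+\phi(x)\quad(0\le y\le\delta). \tag{4}$$

The update can be written as
$$\theta_{t+1}=\theta_t-\gamma\sum_{k\le t}\pi_{t,k}X_{k,t},\qquad X_{k,t}=\frac{g_k}{1+\sqrt{\hat v_t}/\delta},\qquad \pi_{t,k}=\frac{(1-\beta_1)\beta_1^{t-k}}{1-\beta_1^t}.$$
Here $\pi_{t,t}\ge1-\kappa$ and $\pi_{t,k}\le\beta_1^{t-k}$. With $J_m=(m+1)^{5/2}\beta_2^{-m/2}$, we have
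$$\pi_{t,k}J_{t-k}\le\kappa_{t-k},\qquad \kappa_m:=(m+1)^{5/2}\kappa^m .$$
The sequence $\kappa_m$ is summable against every polynomial in $m$.

### B.1 Auxiliary Lemmas

**Lemma B.1 (Finite Differences).** We have $s_k=\langle a_k,u_k\rangle+e_k+\zeta_k$, where $e_k$ depends only on $(\theta_k,u_k)$ and $\mathbb E_{z_k}\zeta_k=0$. With $\rho_k=(\mathbb E_{z_k}|\zeta_k|^p)^{1/p}$,
$$\mathbb E_ke_k^4\lesssim\nu^4,\qquad \mathbb E_k\rho_k^4\lesssim\sigma^4 .$$

*Proof.* Let $\zeta_k$ be the central difference of $\mathcal L(\cdot;z_k)-\mathcal L$. As functions of $u$, both $e_k$ and $\zeta_k$ are odd. They satisfy $\|\nabla_ue_k\|\le\mu L\|u\|$ and $\mathbb E_z\|\nabla_u\zeta_k\|^p\le\sigma^p$.

We use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $u'$ be an independent copy of $u$, and put $u_\tau=u\cos\tau+u'\sin\tau$. For odd $\psi$,
$$\psi(u)=-\tfrac12\int_0^\pi\langle\nabla\psi(u_\tau),\dot u_\tau\rangle\,d\tau,$$
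and $(u_\tau,\dot u_\tau)$ has the law of $(u,u')$. Minkowski's integral inequality, applied twice, gives
$$\|\psi\|_{L^4_uL^p_z}\le\tfrac\pi2\|\langle\nabla\psi(u),u'\rangle\|_{L^4_uL^p_zL^4_{u'}}=\tfrac\pi23^{1/4}\|\nabla\psi\|_{L^4_uL^p_z}.$$
Apply this to $e_k$ and $\zeta_k$. ∎

For the next three lemmas, fix $k\le t$ and put
$$\ell=t-k+1,\qquad \omega_j=\frac{\beta_2^{(t-j)/2}}{\lambda_t},\qquad \xi_i=\operatorname{sign}u_{k,i},\qquad V_i=1+\sum_{j=k}^tu_{j,i}^2 .$$
Thus $\hat v_{t,i}/\delta^2=\sum_{j\le t}\omega_j^2s_j^2u_{j,i}^2$. Let $\mathcal G$ be generated by $\mathcal F_{k-1}$, the numbers $|u_{k,i}|$, and $u_{k+1},\dots,u_t$. Given $\mathcal G$, the $\xi_i$ are independent uniform signs.

Call a random vector $Y$ *tame* if $Y_i=\xi_i\Psi(q_i(y))$, where:

- $\Psi$ is a fixed semialgebraic function of a fixed number of variables;
- $q_i$ is a tuple of polynomials of degree at most two with $\mathcal G$-measurable coefficients;
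- $y$ is an arbitrary random vector in $\mathbb R^{3\ell}$, which may depend on the signs.

Only three functions $\Psi$ will occur.

**Lemma B.2 (Decoupling).** Let $Y$ be tame, and suppose $|Y_i|\le SV_i$ for all $i$, where $S$ is any random variable. For each $\mathcal F_{k-1}$-measurable unit vector $h$, there is a variable $Z$, determined by $\mathcal F_{k-1}$ and $u_k,\dots,u_t$, such that
$$|\langle h,Y\rangle|\le SZ,\qquad (\mathbb E_kZ^4)^{1/4}\lesssim\ell^{3/2}.$$

*Proof.* We use two standard results.

1. A class of sets with $m$ real parameters, defined by a Boolean formula in $s$ polynomial inequalities of degree at most $D$, has VC dimension at most $2m\log_2(8eDs)$ (Goldberg & Jerrum, 1995).
2. If a class $\mathcal S$ of subsets of $[d]$ has VC dimension at most $m\ge1$, then $\max_{I\in\mathcal S}|\sum_{i\in I}\xi_ib_i|$ has $L^4$ norm $O(\sqrt m\|b\|)$. This is Dudley's bound combined with the uniform entropy bound for VC classes (van der Vaart & Wellner, 1996, Sections 2.2 and 2.6).

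Condition on $\mathcal G$. Let $\mathcal S_\pm$ consist of the sets $\{i:\pm\Psi(q_i(y))>\tau V_i\}$, over all $y$ and $\tau$. By the first result, these classes have VC dimension $O(\ell)$. Define
$$Z=\sum_\pm\max_{I\in\mathcal S_\pm}\Big|\sum_{i\in I}\xi_ih_iV_i\Big|.$$
At the realized $y$,
$$\Psi(q_i(y))=V_i\int_0^S\Big(\mathbf 1\{\Psi(q_i(y))>\tau V_i\}-\mathbf 1\{-\Psi(q_i(y))>\tau V_i\}\Big)d\tau ,$$
so $|\langle h,Y\rangle|\le SZ$. The second result gives $\mathbb E_kZ^4\lesssim\ell^2\,\mathbb E_k(\sum_ih_i^2V_i^2)^2\lesssim\ell^6$. ∎

The variable $Z$ does not depend on $z_k,\dots,z_t$. We can therefore integrate out the heavy-tailed noise before applying Hölder's inequality.

**Lemma B.3 (Moments of the Update).** For every $\mathcal F_{k-1}$-measurable unit vector $h$,
$$\mathbb E_k\langle h,X_{k,t}\rangle^2\lesssim J_{t-k}^2\big(\min\{\|a_k\|,\lambda\}^2+N\varepsilon^2\big),\qquad \mathbb E_k\langle h,X_{k,t}\rangle^4\lesssim J_{t-k}^4\lambda^4 .$$
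Consequently,
$$\mathbb E\|X_{k,t}\|_H^2\lesssim J_{t-k}^2LrN(\varepsilon^2+P_k),\qquad (\mathbb E\|X_{k,t}\|_H^4)^{1/2}\lesssim J_{t-k}^2Lr\lambda^2 .$$

*Proof.* The vector $X_{k,t}$ is tame with $y=(s_k,\dots,s_t)$, and
$$|X_{k,t,i}|\le\min\{|s_ku_{k,i}|,1/\omega_k\}\le S\max\{1,|u_{k,i}|\},\qquad S:=\beta_2^{-(t-k)/2}\min\{|s_k|,\lambda_t\}. \tag{5}$$
Lemma B.2 gives the fourth-moment bound. For the second moment, use
$$\mathbb E_{z_k}\min\{s_k^2,\lambda^2\}\le3\min\{\langle a_k,u_k\rangle^2,\lambda^2\}+3e_k^2+3\rho_k^p\lambda^{2-p},$$
followed by Cauchy–Schwarz against $Z^2$, Lemma B.1 and (2). For the last two claims, expand in an eigenbasis of $H$ and use (4). ∎

**Lemma B.4 (Mean of the Update).** Let $b\le k$, and put
$$a=a_b,\qquad \vartheta=(1+\|a\|/\lambda)^{-1/2},\qquad \mathsf d_{k,t}^2=\sum_{j=k}^t\mathbb E_k\|a_j-a\|^2 .$$
Then $\mathbb E_kX_{k,t}=D_{k,t}a_k+B_{k,t}$, where $D_{k,t}$ is diagonal with entries in $[0,1]$, and
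$$\|B_{k,t}\|\lesssim J_{t-k}\big(\eta\varepsilon_t+\eta\min\{\|a\|,\delta\}+\vartheta\,\mathsf d_{k,t}\big).$$
Moreover, with $\hat v_0=0$,
$$(D_{k,k})_{ii}\gtrsim\frac{\delta}{\delta+\sqrt{\hat v_{k-1,i}}+\|a_k\|}.$$

*Proof.* Fix an $\mathcal F_{k-1}$-measurable unit vector $h$, and write $X=X_{k,t}$.

*Step 1: replace the later scalars.* Obtain $X'$ from $X$ by replacing $s_j$ with $s_j'=\langle a,u_j\rangle$ for $k<j\le t$. The reverse triangle inequality for the square root and (5) give
$$|X_i-X_i'|\le|X_i|\sum_{j=k+1}^t\frac{\omega_j|s_j-s_j'||u_{j,i}|}{1+\omega_j|s_j'||u_{j,i}|}\le V_i\,S\sum_{j=k+1}^t\frac{|s_j-s_j'|}{\lambda_t+|s_j'|}.$$
The vector $X-X'$ is tame. Let $Z$ be given by Lemma B.2, and put $Z_j=(\mathbb E_jZ^4)^{1/4}$ and $\bar\sigma=\sigma+\nu$.

Since $s_j'$ is Gaussian with variance $\|a\|^2$, bounding its density gives
$$\mathbb E_j(\lambda_t+|s_j'|)^{-2}\le\min\{\lambda_t^{-2},(\lambda_t\|a\|)^{-1}\}\le2\vartheta^2/\lambda_t^2 .$$
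Also $\mathbb E_{z_j}|s_j-s_j'|\le|\langle a_j-a,u_j\rangle|+|e_j|+\rho_j$. Integrate out $z_j$, and then apply Hölder's inequality under $\mathbb E_j$ with exponents $(4,4,2)$. This gives
$$\mathbb E_k\Big[ZS\frac{|s_j-s_j'|}{\lambda_t+|s_j'|}\Big]\lesssim\frac{\vartheta}{\lambda_t}\,\mathbb E_k\big[Z_jS\,(\|a_j-a\|+\bar\sigma)\big].$$

For the term with $\|a_j-a\|$, use $S\le\beta_2^{-(t-k)/2}\lambda_t$ and Cauchy–Schwarz. For the term with $\bar\sigma$, note that $Z_j$ does not depend on $z_k$, and
$$\mathbb E_{z_k}\min\{|s_k|,\lambda_t\}\le\min\{|\langle a,u_k\rangle|,\lambda_t\}+|\langle a_k-a,u_k\rangle|+|e_k|+\rho_k .$$
Summing over $j$, we obtain
$$\mathbb E_k|\langle h,X-X'\rangle|\lesssim J_{t-k}\,\vartheta\Big(\mathsf d_{k,t}+\frac{\bar\sigma}{\lambda_t}\big(\min\{\|a\|,\lambda_t\}+\mathsf d_{k,t}+\bar\sigma\big)\Big).$$
By (2), $\bar\sigma\le2\eta\delta\le2\eta\lambda_t$ and $\bar\sigma^2/\lambda_t\lesssim\sigma^p\lambda_t^{1-p}+\nu\lesssim\eta\varepsilon_t$. This error therefore has the size claimed for $B_{k,t}$.

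*Step 2: remove the current noise.* We have $X_i'=\Phi_i(s_ku_{k,i})$, where
$$\Phi_i(x)=\frac{x}{1+w},\qquad w=\sqrt{\upsilon_i+\omega_k^2x^2}.$$
Here $\upsilon_i\ge0$ is determined by $\mathcal F_{k-1}$ and $u_{k+1},\dots,u_t$. Differentiation gives
$$\Phi_i'(x)=\frac{1+\upsilon_i/w}{(1+w)^2}\in[0,1],$$
with $\upsilon_i/w=0$ if $\upsilon_i=0$. Because $\upsilon_i\le w^2$, the derivative of this expression in $w$ has absolute value at most $3$. Hence $\Phi_i'$ is $3\omega_k$-Lipschitz.

Let $s^0=\langle a_k,u_k\rangle$ and $\bar s=s^0+e_k$. Define $Y$ by
$$X_i'=\Phi_i(s^0u_{k,i})+\zeta_ku_{k,i}\Phi_i'(\bar su_{k,i})+Y_i .$$
The middle term has mean zero over $z_k$. Since $\Phi_i$ is odd, $Y$ is tame with $y=(s_k,\bar s,s^0)$. Taylor's theorem gives
$$|Y_i|\le|e_ku_{k,i}|+\min\{|\zeta_ku_{k,i}|,\tfrac32\omega_k\zeta_k^2u_{k,i}^2\}\le\big(|e_k|+\tfrac32|\zeta_k|^p\lambda_t^{1-p}\big)V_i .$$
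Apply Lemma B.2, integrate out $z_k$, and use Lemma B.1 and (2). The result is $\mathbb E_k|\langle h,Y\rangle|\lesssim\ell^{3/2}\eta\varepsilon_t$.

*Step 3: compute the main term.* The product of two standard Gaussians with correlation $\varsigma$ has the law of $\frac{1+\varsigma}2G_1^2-\frac{1-\varsigma}2G_2^2$, where $G_1,G_2$ are independent standard Gaussians. Passing to polar coordinates shows that
$$s^0u_{k,i}\ \overset{\rm law}=\ \chi\,(\|a_k\|\cos\Theta+a_{k,i}),$$
where $\chi\sim\mathrm{Exp}(1)$ and the uniform angle $\Theta$ are independent of each other and of $\upsilon_i$. Oddness of $\Phi_i$ gives $\mathbb E_k\Phi_i(s^0u_{k,i})=(D_{k,t})_{ii}\,a_{k,i}$, where
$$(D_{k,t})_{ii}=\int_0^1\mathbb E_k\Big[\chi\,\Phi_i'\big(\chi(\|a_k\|\cos\Theta+\tau a_{k,i})\big)\Big]d\tau\in[0,1].$$

Now let $t=k$, so that $\upsilon_i\le\hat v_{k-1,i}/\delta^2$ and $\omega_k\le1/\delta$. If $\omega_k|x|\le1+\sqrt{\upsilon_i}$, then $w\le1+2\sqrt{\upsilon_i}$, and so $\Phi_i'(x)\ge1/(8(1+\sqrt{\upsilon_i}))$. The density of $\cos\Theta$ is at least $1/\pi$ on $(-1,1)$. Restricting to $\chi\le1$ gives
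$$(D_{k,k})_{ii}\gtrsim\frac1{1+\sqrt{\upsilon_i}}\min\Big\{1,\frac{1+\sqrt{\upsilon_i}}{\omega_k\|a_k\|}\Big\},$$
which implies the last claim. ∎

**Lemma B.5 (Geometry).** For $b,t\le2T$,
$$\mathcal L(\theta_t)\le\mathcal L(\theta_b)+\langle a_b,\theta_t-\theta_b\rangle+\|\theta_t-\theta_b\|_H^2-\frac{\|a_t-a_b\|^2}{10L}, \tag{6}$$
and $Q_t\lesssim F_t+\Delta$.

*Proof.* By (5), each coordinate moves by at most $\gamma\lambda/(1-\kappa)$ per step. Since $T\gamma\lambda=\sqrt{\Xi\Delta/(Lr)}$, these iterates lie within $\varrho/4$ of $\theta_1$. In particular, $F_t,P_t,Q_t$ are finite.

Put $v=a_t-a_b$ and $y=\theta_t+v/(5L)$. The point $y$ lies in the ball. Smoothness at $\theta_t$ and the Hessian bound at $\theta_b$ give
$$\mathcal L(\theta_t)+\frac{\langle a_t,v\rangle}{5L}-\frac{\|v\|^2}{50L}\le\mathcal L(y)\le\mathcal L(\theta_b)+\langle a_b,y-\theta_b\rangle+\|\theta_t-\theta_b\|_H^2+\frac{2\|v\|^2}{25L}.$$
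Rearranging proves (6).

Let $f_t=\mathcal L(\theta_t)-\inf\mathcal L$, $x_t=\|a_t\|_{H^{-1}}$ and $\bar x=2(1+\Xi)\sqrt\Delta$. Move from $\theta_t$ along $-H^{-1}a_t$ by $H$-length $\min\{x_t,\bar x\}$. This step has Euclidean length at most $\varrho/2$, so the Hessian bound gives $f_t\ge\frac12x_t\min\{x_t,\bar x\}$. Hence
$$x_t^2\le2f_t+4f_t^2/\bar x^2,\qquad x_1^2\le2\Delta .$$
The Hessian bound at $\theta_1$ now gives $f_t\le2\Delta+\|\theta_t-\theta_1\|_H^2$. By Lemma B.3 and Minkowski's inequality,
$$(\mathbb E\|\theta_t-\theta_1\|_H^4)^{1/2}\lesssim(T\gamma\lambda)^2Lr=\Xi\Delta .$$
Thus $\mathbb Ef_t^2/\bar x^2\lesssim\Delta$, which proves the bound on $Q_t$. ∎

Below, $U_b$ denotes $\sum_{j<b}w_{b-j}(\varepsilon^2+P_j)$, where $w_m\ge0$ is a sequence independent of $b$ with $\sum_mw_m\lesssim1$. Finitely many such sequences occur, and we take their sum. Put
$$\mathcal E_b=\varepsilon^2+\frac{\varepsilon^2F_b}{\Delta}+U_b,\qquad \Gamma_b=\frac1K\sum_{l=1}^K\mathbb E\|a_{b+l}-a_b\|^2 .$$
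Lemma B.5 and the AM–GM inequality give
$$\sqrt{LrNQ_bU_b}\lesssim\sqrt{rN\Lambda}\;\mathcal E_b. \tag{7}$$

The next lemma shows that the gradient does not concentrate on coordinates with large denominators.

**Lemma B.6 (Useful Descent).** For $b\le T$ and $1\le l\le K$,
$$(l-K/2)_+P_b\lesssim\sum_{k=b}^{b+l-1}\mathbb E\langle a_b,D_{k,k}a_b\rangle+K\Gamma_b+\eta K\mathcal E_b .$$

*Proof.* Write $a=a_b$, and fix $k$ with $b+K/2\le k<b+K$. Then $n_{k-1}\ge n/2$. So $\hat v_{k-1}=\sum_{j<k}q_jg_j^2$, with weights satisfying
$$\sum_jq_j=1,\qquad q_j\le\frac2n\beta_2^{k-1-j},\qquad \sum_jq_j^{p/2}\le4n^{1-p/2}.$$
Define the $\mathcal F_{b-1}$-measurable objects
$$I=\Big\{i:\sum_{j<b}q_jg_{j,i}^2>\delta^2\Big\},\qquad \mathsf d_k^2=\mathbb E_b\Big[\|a_k-a\|^2+\sum_{b\le j<k}q_j\|a_j-a\|^2\Big].$$

Let $i\notin I$. The triangle inequality and $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_p}$ give
$$\sqrt{\hat v_{k-1,i}}\le\delta+\Big(\sum_{b\le j<k}q_j(s_j-\zeta_j)^2u_{j,i}^2\Big)^{1/2}+\Big(\sum_{b\le j<k}q_j^{p/2}|\zeta_ju_{j,i}|^p\Big)^{1/p}.$$
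By Lemma B.1 and (2), $\mathbb E_b\sqrt{\hat v_{k-1,i}}\lesssim\delta+\|a\|+\mathsf d_k$. Lemma B.4 and Jensen's inequality then give $\mathbb E_b(D_{k,k})_{ii}\gtrsim\delta/(\delta+\|a\|+\mathsf d_k)$.

Let $a_I$ be the restriction of $a$ to $I$. If $\mathsf d_k\le\|a\|$ and $\|a_I\|\le\|a\|/2$, it follows that $\mathbb E_b\langle a,D_{k,k}a\rangle\gtrsim\phi(\|a\|)$. Otherwise $\phi(\|a\|)\le\mathsf d_k^2+2\delta\|a_I\|$. Taking expectations,
$$P_b\lesssim\mathbb E\langle a,D_{k,k}a\rangle+\mathbb E\mathsf d_k^2+\delta\,\mathbb E\|a_I\|. \tag{8}$$

It remains to bound the last term. Lemma B.1, (2) and (4) give $\mathbb E\min\{g_{j,i}^2,\lambda|g_{j,i}|\}\lesssim N(\varepsilon^2+P_j)$. Therefore
$$\delta^2\,\mathbb P(i\in I)\le\sum_{j<b}\mathbb E\min\{q_jg_{j,i}^2,\delta^2\}\le\frac2n\sum_{j<b}\beta_2^{(k-1-j)/2}\,\mathbb E\min\{g_{j,i}^2,\lambda|g_{j,i}|\}\lesssim\beta_2^{K/4}NU_b .$$
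We also have $\|a_I\|^2\le\|a\|_{H^{-1}}^2\sum_{i\in I}H_{ii}$. By Cauchy–Schwarz, (7) and (3),
$$\delta\,\mathbb E\|a_I\|\lesssim\beta_2^{K/8}\sqrt{LrNQ_bU_b}\lesssim\eta\,\mathcal E_b .$$
Sum (8) over $b+K/2\le k<b+l$, using $\sum_k\mathbb E\mathsf d_k^2\le3K\Gamma_b$. ∎

### B.2 Proof of the Main Theorem

Fix $b\le T$ and $1\le l\le K$, and write $a=a_b$. We have $\theta_{b+l}-\theta_b=-\gamma(Y^{\rm new}+Y^{\rm old})$, where
$$Y^{\rm new}=\sum_{b\le k\le t<b+l}\pi_{t,k}X_{k,t},\qquad Y^{\rm old}=\sum_{k<b\le t<b+l}\pi_{t,k}X_{k,t}.$$

**The linear term in $Y^{\rm new}$.** For $0\preceq D\preceq I$,
$$\langle a,Da_k\rangle\ge\tfrac12\langle a,Da\rangle-\tfrac12\|a_k-a\|^2 .$$
By (4), $\vartheta^2\|a\|^2\le\sqrt n\,\phi(\|a\|)$. Lemma B.4 and (4) thus give
$$|\langle a,B_{k,t}\rangle|\lesssim J_{t-k}\big(\eta\varepsilon_t^2+\eta\phi(\|a\|)+\sqrt n\,\mathsf d_{k,t}^2/\eta\big).$$
For each lag $m$, we have $\sum_k\mathbb E\mathsf d_{k,k+m}^2\le(m+1)K\Gamma_b$. Sum with the weights $\pi_{t,k}$, and discard the nonnegative terms $\langle a,D_{k,t}a\rangle$ with $t>k$. Lemma B.6 and (3) yield
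$$\mathbb E\langle a,Y^{\rm new}\rangle\ge c_1(l-K/2)_+P_b-C_1K\big(\eta P_b+\eta\mathcal E_b+\sqrt n\,\Gamma_b/\eta\big). \tag{9}$$

**The quadratic term in $Y^{\rm new}$.** Fix the lag $m=t-k$. The centered vectors $X_{k,k+m}-\mathbb E_kX_{k,k+m}$ are martingale differences along each residue class of $k$ modulo $m+1$. Note that $\sum_{k=b}^{b+K-1}P_k\le4K(P_b+\Gamma_b)$. By Lemma B.3, the weighted sum of the centered vectors has mean squared $H$-norm
$$\lesssim(m+1)\kappa_m^2\,KLrN(\varepsilon^2+P_b+\Gamma_b).$$
For the conditional means, Lemmas B.3 and B.4 give
$$\|\mathbb E_kX_{k,t}\|\lesssim J_m\min\{\lambda,\ \|a\|+\varepsilon_t+\mathsf d_{k,t}\}.$$
By $H\preceq2LI$, (3) and (4), their weighted sum has mean squared $H$-norm
$$\lesssim(m+1)\kappa_m^2\,K^2L\sqrt n\,(\varepsilon^2+P_b+\Gamma_b).$$
Sum over $m$ by Minkowski's inequality and use (3). This gives
$$\gamma\,\mathbb E\|Y^{\rm new}\|_H^2\lesssim\eta^2K(\varepsilon^2+P_b+\Gamma_b). \tag{10}$$

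**The old momentum.** We claim that
$$\mathbb E|\langle a,Y^{\rm old}\rangle|+\gamma\,\mathbb E\|Y^{\rm old}\|_H^2\lesssim\eta K\mathcal E_b. \tag{11}$$
Every term of $Y^{\rm old}$ has lag at least one. Lemma B.3, Minkowski's inequality and Cauchy–Schwarz give $\mathbb E\|Y^{\rm old}\|_H^2\lesssim\kappa^2LrNU_b$. Together with (3), this bounds the second term of (11).

In the one-sided case, (7) gives
$$\mathbb E|\langle a,Y^{\rm old}\rangle|\lesssim\kappa\sqrt{LrNQ_bU_b}\lesssim K_0\,\mathcal E_b .$$

In the two-sided case, $|\langle a_b-a_k,X_{k,t}\rangle|\le\|\theta_b-\theta_k\|_H\|X_{k,t}\|_H$. Put $y_j^2=\varepsilon^2+P_j$. Lemma B.3 and (4) give
$$\mathbb E|\langle a_k,X_{k,t}\rangle|\lesssim J_{t-k}\sqrt N\,y_k^2,$$
$$\mathbb E|\langle a_b-a_k,X_{k,t}\rangle|\lesssim J_{t-k}\,\gamma LrN\sum_{k\le j<b}\sum_{i\le j}\kappa_{j-i}\,y_iy_k .$$
Use $\gamma LrN\le1$ and $2y_iy_k\le y_i^2+y_k^2$, and sum with the weights $\pi_{t,k}$. We obtain $\mathbb E|\langle a,Y^{\rm old}\rangle|\lesssim\sqrt N\,U_b\le K_0\mathcal E_b$.

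In both cases $K_0\le\eta K$, which proves (11).

**Descent over a block.** Insert (9)–(11) into (6), using $\gamma K\sqrt n/\eta\le\eta/L$. This gives
$$F_{b+l}+\frac{\mathbb E\|a_{b+l}-a_b\|^2}{10L}\le F_b-c_1\gamma(l-K/2)_+P_b+C_2\eta\Big(\frac{\Gamma_b}L+\gamma KP_b+\gamma K\mathcal E_b\Big).$$
Average over $l=1,\dots,K$. The average of $(l-K/2)_+$ is at least $K/8$. For small $\eta$, the error terms in $\Gamma_b$ and $P_b$ are absorbed, leaving
$$\frac1K\sum_{l=1}^KF_{b+l}\le F_b-c_2\gamma KP_b+C_2\eta\gamma K\mathcal E_b. \tag{12}$$

**Telescoping.** Let $W_b=\sum_{j=0}^{K-1}(1-j/K)F_{b+j}$ and $\bar F=\frac1T\sum_{t\le T}F_t$. Then
$$W_b-W_{b+1}=F_b-\frac1K\sum_{l=1}^KF_{b+l}.$$
At $b=1$ we have $\mathcal E_1\le2\varepsilon^2$, and $\gamma K\varepsilon^2\le\Delta$ by (3). So (12) gives $W_1\le\sum_{t\le K}F_t\lesssim K\Delta$.

Sum (12) over $b\le t$. We have $\sum_{b\le t}U_b\lesssim\sum_{b\le t}(\varepsilon^2+P_b)$, so the resulting error terms in $P_b$ are absorbed for small $\eta$. Since $\gamma T\varepsilon^2=A\Delta$,
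$$W_{t+1}+\gamma K\sum_{b\le t}P_b\lesssim K\Delta+\eta AK(\Delta+\bar F)\qquad(0\le t\le T). \tag{13}$$

For $K\le t\le T$, the term $F_t$ has total weight $(K+1)/2$ in $\sum_{b\le T}W_b$. Therefore
$$\bar F\le\frac1T\sum_{t<K}F_t+\frac2K\max_{b\le T}W_b\lesssim\Delta+\eta A(\Delta+\bar F).$$
When $\eta A$ is small enough, this gives $\bar F\lesssim\Delta$. Then (13) at $t=T$ yields
$$\frac1T\sum_{b\le T}P_b\le\frac{C_3\Delta}{\gamma T}=\frac{C_3\varepsilon^2}{A}.$$
Choose $A=\max\{1,4C_3\}$, then $\eta$ small enough, and then $C$ large enough for (2) and (3). This proves (1). ∎

## C Proof of Theorem 4.2

Let $x$ be the first coordinate of $\theta$. For $G>0$, let $f_G$ be a function with
$$f_G'(x)=\min\{G,\max\{0,G+Lx\}\}.$$
Take $G=3\varepsilon$, $\theta_1=0$ and $\mathcal L(\theta;z)=f_G(x)+zx$. The initial gap is $G^2/(2L)\le\Delta$, and $r=1$.

Put $q=(4G/\sigma)^{p/(p-1)}=12^{p/(p-1)}/M$. For small $c$ we have $nq\le1/64$. Let $z=2G(1-q)/q$ with probability $q$, and call such a sample *rare*. Otherwise let $z=-2G$. Then $\mathbb Ez=0$ and $\mathbb E|z|^p\le2(2G)^pq^{1-p}\le\sigma^p$.

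We suppress the coordinate index. By the mean value theorem, $-2Gu_t^2\le g_t\le-Gu_t^2$ at ordinary steps, and $0\le g_t\le2Gu_t^2/q$ at rare steps. Let $I_t$ indicate a rare step.

For i.i.d. nonnegative variables $Y_t$, the maximal inequality for backward martingales gives
$$\mathbb P\Big(\sup_T\frac1T\sum_{t\le T}Y_t>8\,\mathbb EY_1\Big)\le\frac18 .$$
Apply it to four sequences. With probability at least $1/2$, simultaneously for all $T$,
$$\sum_{t\le T}I_t\le8qT,\quad\sum_{t\le T}u_t^4\le24T,\quad\sum_{t\le T}I_tu_t^4\le24qT,\quad\#\{t\le T:|u_t|<\tfrac1{50}\}\le\frac T7 .$$

On this event no step $k\le n$ is rare. The total weight $\sum_{t\ge k}\beta_2^{t-k}/n_t$ of $g_k^2$ is always at most $n$, and it is at most $2$ when $k>n$. Hence
$$\sum_{t\le T}\hat v_t\le96nG^2T+192G^2T/q\le200G^2T/q .$$
So $\sqrt{\hat v_t}\le40G/\sqrt q$ for all but $T/8$ indices. At least $T/2$ steps are therefore ordinary, satisfy this bound, and have $|u_t|\ge1/50$.

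Every ordinary sample pushes $x$ to the right at all later times. By (5), each rare sample pushes it to the left by at most $\alpha\sqrt n/(1-\kappa)$ in total. Thus
$$\frac{x_{T+1}-x_1}{\alpha T}\ge\frac{(1-\kappa)G}{5000\,(40G/\sqrt q+\delta)}-\frac{8q\sqrt n}{1-\kappa}.$$
The right side is nonnegative if
$$40\sqrt{nq}+\delta q\sqrt n/G\le(1-\kappa)^2/40000 .$$
Both $nq$ and $\delta q\sqrt n/G$ are at most $12^{p/(p-1)}c$, so this holds for small $c$. Then $x_t\ge0$ for all $t$, and the gradient norm always equals $3\varepsilon$. ∎

## D Proof of Proposition 4.1

Again only the first coordinate is used, and $\gamma=\alpha/\delta$.

First take the noiseless loss $f_\varepsilon$ from Appendix C, started at $x_1=\Delta/(2\varepsilon)$. Its initial gap is at most $\Delta$, and (1) forces $T\ge2$. Since $\mathbb E|\hat m_t|\le\varepsilon$, the expected path length is at most $\gamma T\varepsilon$. If $\gamma T\le\Delta/(4\varepsilon^2)$, then all iterates have gradient $\varepsilon$ with probability at least $1/2$, contradicting (1). Hence $\gamma LT>\Lambda/4$.

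Next take $\mathcal L(\theta;z)=Lx^2/2+zx$ with $x_1=0$. Let $z=\pm2\delta$ with probability $q/2$ each, where $q=(\sigma/(2\delta))^p$, and let $z=0$ otherwise. Then $g_t=(a_t+z_t)u_t^2$.

By (1), $\frac1T\sum_t\mathbb E|a_t|\le\varepsilon$. Since $\sqrt{\hat v_t}\le\sum_k\beta_2^{(t-k)/2}|g_k|$, we also have $\frac1T\sum_t\mathbb E\sqrt{\hat v_t}\le4n\sigma$. By Markov's inequality, the events $\mathcal A_t=\{|a_t|\le\delta,\ \hat v_{t-1}\le\delta^2\}$ satisfy
$$\sum_{t<T}\mathbb P(\mathcal A_t)\ge T-1-T/4\ge T/4 .$$

On $\mathcal A_t$, with conditional probability $\gtrsim q$, we have $z_t\ne0$, $z_tm_{t-1}\ge0$ and $1\le u_t^2\le2$. In that case $|\hat m_t|\ge(1-\kappa)\delta$ and $\sqrt{\hat v_t}\le6\delta$. It follows that $|a_{t+1}-a_t|\ge(1-\kappa)\gamma L\delta/7$.

On the other hand, (1) gives $\sum_{t<T}\mathbb E\phi(|a_{t+1}-a_t|)\le2T\varepsilon^2$. Consequently,
$$\min\{(\gamma L)^2,\gamma L\}\lesssim\frac{\varepsilon^2}{\sigma^p\delta^{2-p}}\le1 .$$
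So $\gamma L\lesssim\varepsilon/(\sigma^{p/2}\delta^{1-p/2})$. Combining this with $\gamma LT>\Lambda/4$ proves the claim. ∎

## E Proof of Theorem 4.3

Put $G=6\varepsilon$, $\rho=\Delta/G$ and $k=\lfloor r\Lambda/36\rfloor\ge r\Lambda/72$. Let $\Pi$ project onto the first $k$ coordinates. Draw $x^*$ uniformly from the sphere of radius $\rho$ in the range of $\Pi$. Set $\theta_1=0$ and
$$\mathcal L(\theta)=G\sqrt{\rho^2+\|\Pi\theta-x^*\|^2}.$$
The initial gap is at most $\Delta$, and $\|\nabla\mathcal L\|\le G$. Also $0\preceq\nabla^2\mathcal L\preceq H:=(G^2/\Delta)\Pi$, where $H\preceq LI$ and $\operatorname{Tr}H\le Lr$.

Let $q=\min\{1,(2G/\sigma)^{p/(p-1)}\}$ and $\mathcal L(\theta;z)=z\mathcal L(\theta)$. Here $z=1/q$ with probability $q$, and $z=0$ otherwise. If $q=1$ there is no noise. If $q<1$, the $p$-th moment of the noise is at most $2G^pq^{1-p}\le\sigma^p$.

Condition on the algorithm's randomness and on all the $z_t$. There are $j$ evaluations with $z_t\ne0$, and $\mathbb Ej=2qT$. Since $\|x^*\|$ is known, each reveals only one adaptively chosen linear functional of $x^*$.

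Suppose $j<k$. By giving the algorithm extra information, we may assume that these functionals are orthonormal. By rotation invariance, the answers have the law of the first $j$ coordinates of $x^*$. Given the answers, the unobserved component $x_\perp$ is uniform on a sphere centered at zero in the orthogonal complement. Hence $\mathbb E\|x_\perp\|^2=\rho^2(1-j/k)$. By symmetry, $\|\Pi\hat\theta-x^*\|\ge\|x_\perp\|$ with conditional probability at least $1/2$.

At distance $y$ from $x^*$, the gradient norm is $Gy/\sqrt{\rho^2+y^2}$. This is increasing in $y$, and it is at least $Gy^2/(\sqrt2\rho^2)$ for $y\le\rho$. So the conditional expected gradient norm is at least $G(1-j/k)/(2\sqrt2)$, a bound that holds trivially when $j\ge k$. Averaging gives
$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|\ge\frac G{2\sqrt2}\Big(1-\frac{2qT}k\Big).$$
If $T\le k/(4q)$, the right side exceeds $\varepsilon$, so the algorithm fails for some $x^*$. Therefore $T>k/(4q)\ge r\Lambda/(288q)$. ∎
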